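# On the amplification of primal-dual dynamics by intermittent redundant constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the primal-dual gradient flow for smooth strongly convex problems with linear equality constraints when rows of the constraint matrix disconnect and reconnect. The active rows always describe the same feasible set, and a disconnected row keeps its multiplier. With $d\ge1$ redundant rows, we show that trajectories are bounded for every dwell time $\tau>0$, with a bound of order $\tau^{-(3d-1)/2}$ as $\tau\to0$. Conversely, suppose that the unconstrained minimizer is infeasible and that the rows do not split into independent groups. Then some switching signal drives the constraint violation to order $\tau^{-d}$. In this setting both exponents occur: the first is exact for matrices of rank one, and the second for matrices in general position with rank at least $2d$. We also show that erasing the multiplier of each disconnected row gives a bound that does not depend on the switching signal.**

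***Index Terms*— Dwell time, gradient flow dynamics, primal-dual methods, redundant constraints, switched systems.**

## I. Introduction

We consider the problem

$$\underset{x}{\text{minimize}}\;\; f(x)\qquad\text{subject to}\;\; Ex-q=0\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is smooth and strongly convex and $E\in\mathbb R^{m\times n}$ has rank $r$, so that $d:=m-r$ rows are redundant. Our interest is in the primal-dual gradient flow when only a subset $S(t)$ of the rows is available at time $t$,

$$\begin{aligned}\dot x&=-\nabla f(x)-E^TD_{S(t)}\,y\\ \dot y&=D_{S(t)}(Ex-q).\end{aligned}\tag{2}$$

Here $D_S$ is the coordinate projection onto $S$. The active rows are required to have rank $r$ at all times. Thus (2) is always the gradient flow of a Lagrangian of problem (1), and only the description of the feasible set changes.

For a fixed set of rows, these dynamics go back to [1]. Asymptotic stability was studied in [2], [3], and exponential stability for full-row rank $E$ in [4], [5]. Ozaslan and Jovanović [6] removed the rank condition by observing that the dual variable moves perpendicular to the affine set of optimal multipliers; see [7] for multi-block problems. Their motivation was a matrix stored across a network of memory nodes, where redundant rows are expensive to identify.

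However, nodes of such a network may become unavailable, and redundant rows appear to offer protection against this. By [6], every subsystem of (2) converges exponentially, and all subsystems have the same primal limit. This leads to the following question: *If redundant rows can drop out and return without ever changing the feasible set, do the primal-dual dynamics remain bounded, and how does the bound depend on the number of such rows?*

Existing results do not answer it. Link failures in saddle-point dynamics are treated in [8] under the assumption that the network stays connected long enough after each period of failure. For switched systems with multiple equilibria, the bounds in [9] require isolated equilibria and slow switching, and those in [10] require an asymptotically stable linear part. The subsystems of (2), in contrast, have unbounded sets of equilibria and typically no common one. The closest result concerns projections. By the perpendicular motion, infinitely slow switching projects $y$ successively onto finitely many affine sets. Such sequences are bounded by a theorem of Meshulam [12], which builds on [11] and has recently been extended in [13]–[15]. We borrow from this line of work the idea of an induction over the subspaces involved. These results do not cover the coupled flow or the effect of a finite dwell time.

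In this paper, we prove that every dwell time $\tau>0$ keeps the trajectories bounded, and we determine the possible range of the growth exponent as $\tau\to0$. For matrices that do not split into independent groups of rows, and whenever the constraints affect the minimizer, the worst-case error lies between orders $\tau^{-d}$ and $\tau^{-(3d-1)/2}$. Both ends are attained for every $d\ge1$. For instance, when a single constraint is written two, three or four times, the worst-case error has order $\tau^{-1}$, $\tau^{-5/2}$ or $\tau^{-4}$, respectively. The amplification is caused by the stored multipliers, and it disappears if they are erased.

Section II collects background material. Section III proves the upper bounds, Section IV the lower bounds, and Section V the result on erasure. Section VI gives an example and Section VII concludes. The supporting lemmas are in the Appendix.

*Notation:* The rows of $E$ are $a_i^T$, the unit vectors of $\mathbb R^m$ are $e_i$, and $\mathbb R^S$ is the subspace of vectors supported in $S$. We write $\mathcal R(\cdot)$ for the range and $P_W$ for the orthogonal projection onto $W$. Positive constants $c$ and $C$ may change from line to line. They never depend on $\tau$, the switching signal, or the initial condition.

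## II. Background

*Assumption 1:* The function $f$ is $m_f$-strongly convex and $\nabla f$ is $L_f$-Lipschitz. Moreover, $q\in\mathcal R(E)$, $E$ has no zero rows, and $d\ge1$.

A *mode* is a set $S\subseteq\{1,\dots,m\}$ whose rows have rank $r$, and a *basis* is a mode with $r$ elements. A switching signal is a right-continuous, mode-valued function with finitely many switches in bounded intervals. It has *dwell time* $\tau$ if each maximal interval on which it is constant has length at least $\tau$.

Let $x^\star$ solve (1) and set

$$\xi:=x-x^\star,\qquad z:=(\xi,y),\qquad g:=-\nabla f(x^\star)\in\mathcal R(E^T).$$

With $E_S:=D_SE$ and $\phi(\xi):=\nabla f(x^\star+\xi)+g$, dynamics (2) become

$$\dot\xi=-\phi(\xi)+g-E_S^Ty,\qquad \dot y=E_S\xi,\tag{3}$$

where $\langle\xi,\phi(\xi)\rangle\ge m_f\|\xi\|^2$ and $\|\phi(\xi)\|\le L_f\|\xi\|$. In every mode,

$$\tfrac{\mathrm d}{\mathrm dt}\|z\|^2=-2\langle\xi,\phi(\xi)\rangle+2\langle g,\xi\rangle.\tag{4}$$

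Let $W_S:=\mathcal R(E_S)$ and $P_S:=P_{W_S}$, and let $y_S$ be the unique vector in $W_S$ with $E_S^Ty_S=g$. Each $W_S$ has dimension $r$. Since $E$ has no zero rows, distinct modes have distinct subspaces $W_S$.

*Proposition 1 ([6]):* In a fixed mode $S$, the solution of (3) satisfies

$$\|z(t)-\bar z\|\le C\mathrm e^{-ct}\|z(0)-\bar z\|,\qquad \bar z:=\big(0,\;y_S+(I-P_S)y(0)\big).$$

The proof in [6] uses a twice differentiable $f$. Under Assumption 1 the statement also follows from Lemma 1. Indeed, $\frac{\mathrm d}{\mathrm dt}\|z-\bar z\|^2\le-2m_f\|\xi\|^2$, so that lemma gives a fixed contraction on each interval of length $\tau_0$.

Let $\mathcal W$ be the finite family of all sums of one or more subspaces $W_S$. The *level* of $W\in\mathcal W$ is $\dim W-r\in\{0,\dots,d\}$, and $S$ is a *mode of $W$* if $W_S\subseteq W$. We write

$$\|z\|_W^2:=\|\xi\|^2+\|P_Wy\|^2.$$

While only modes of $W$ are used, the component of $y$ orthogonal to $W$ is constant and does not affect the other variables. Hence $\|z\|^2$ and $\|z\|_W^2$ change by the same amount.

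We say that $E$ is in *general position* if any $r$ of its rows are linearly independent. It is *indecomposable* if its rows cannot be partitioned into two nonempty groups whose ranks sum to $r$; this is matroid connectivity [16]. Under Assumption 1, matrices of rank one and matrices in general position are indecomposable.

## III. Boundedness for Every Dwell Time

*Theorem 1:* Let Assumption 1 hold. There is a constant $C$, depending only on $E$, $m_f$ and $L_f$, such that for every $\tau\in(0,1]$ and every signal with dwell time $\tau$, the following hold for all $t\ge0$.

(a) $\;\|z(t)\|^2\le\|z(0)\|^2+C\|g\|^2\,\tau^{-(3d-1)}$.

(b) If $E$ is in general position and $2d\le r$, then $\|z(t)\|^2\le\|z(0)\|^2+C\|g\|^2\,\tau^{-2d}$.

*Proof:* For $\lambda>0$, the function $z/\lambda$ solves (3) with $g/\lambda$ and $\phi(\lambda\,\cdot)/\lambda$ in place of $g$ and $\phi$. We may therefore assume $\|g\|\le1$. We may also assume $\tau\le\tau_0$, with $\tau_0$ from Lemma 1.

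Divide time into *cells*, which are intervals of length between $\tau$ and $2\tau$ on which the mode is constant. We use the following terms.

- A *run* is a finite union of consecutive cells. Its *span* is the sum of the subspaces $W_S$ of its modes, and it is a run *in $W$* if its span lies in $W$.
- A run in $W$ is *$\rho$-far* if $\|z\|_W\ge\rho$ at the start of each of its cells.
- The *gain* of an interval $\mathcal I=[s,t]$ is $\Delta(\mathcal I):=\|z(t)\|^2-\|z(s)\|^2$.

By (4),

$$\Delta(\mathcal I)\le\int_{\mathcal I}\big(2\|\xi\|-2m_f\|\xi\|^2\big)\le\frac{|\mathcal I|}{m_f}-m_f\int_{\mathcal I}\|\xi\|^2.\tag{5}$$

Part of a cell thus gains at most $C$, and it suffices to bound the gains of runs. For a cell $\mathcal J$ with mode $S$ and starting time $s$, (5) and Lemma 1 give

$$\Delta(\mathcal J)\le C-c\tau^3\|z(s)\|_{W_S}^2.\tag{6}$$

Hence Lemma 2, which combines such estimates along a run, applies with $\eta=c\tau^3$.

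*Part (a).* A run of level zero uses a single mode. If it is shorter than $1$, its gain is at most $1/m_f$. Otherwise, let $\delta$ be its initial distance to the limit $\bar z$ of that mode. Proposition 1 gives $\int\|\xi\|\le C\delta$, and Lemma 1 with $\tau_0$ in place of $\tau$ gives $\int\|\xi\|^2\ge c\delta^2$. By (5), the gain is at most $C\delta-c\delta^2\le C$.

If $W$ has level one, Lemma 3 provides a constant $K$ such that $(K/\tau)$-far runs in $W$ gain at most $C/\tau$. By Lemma 2(b), all runs in $W$ gain at most $C\tau^{-2}$. By Lemma 2(c), each further level multiplies the bound by $C\tau^{-3}$. At level $d$ we obtain $C\tau^{-2-3(d-1)}$, which proves (a).

*Part (b).* We first classify the spans. Two modes $S,S'$ differ in at most $2d\le r$ rows. These rows are independent, so

$$\mathbb R^{S\triangle S'}=\mathcal R(E_S-E_{S'})\subseteq W_S+W_{S'}.$$

Let $Q$ and $U$ be the intersection and the union of all modes of $W\in\mathcal W$. It follows that $W=\mathcal R(D_QE)\oplus\mathbb R^{U\setminus Q}$. If $|Q|\le r$, then $W=\mathbb R^U$. Otherwise $Q$ is a mode and $\bar z:=(0,y_Q)$ is an equilibrium of every mode of $W$. In the latter case we call $W$ *neutral*.

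Next, we show that

$$\text{runs in a neutral }W\text{ of level }k\ge1\text{ gain at most }C\tau^{-(2k-1)}.\tag{7}$$

On such a run $[s,t]$, the function $z-\bar z$ solves (3) with $g=0$, so its gains are nonpositive. Let $W'$ be the span of the run and $\delta:=\|z(s)-\bar z\|_{W'}$. Then $\|y(t)-y(s)\|\le2\delta$. Applying Lemma 2(a) to $z-\bar z$ with $G=1$ gives

$$\Delta([s,t])\le C-c\tau^3\delta^2+2\langle y_Q,\,y(t)-y(s)\rangle\le C\tau^{-3}.$$

This proves (7) for $k\ge2$. For $k=1$, far runs are covered by Lemma 3. Cut any other run at the starts of the first and the last cell where $\|z\|_W<K/\tau$. The two outer parts gain at most $C/\tau$ by Lemma 3 and (6). On the middle part $y$ changes by at most $2K/\tau$, so its gain is at most $4\|y_Q\|K/\tau$.

We now prove the following claim by induction on $k\ge1$:

*For each $W$ of level $k$ there is a constant $K$ such that $K\tau^{-k}$-far runs in $W$ gain at most $C\tau^{-(2k-1)}$.*

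By Lemma 2(b), the claim implies that all runs in $W$ gain at most $C\tau^{-2k}$, which for $k\le d$ gives (b). It also implies that runs in $W$ that are not far end with $\|z\|_W\le C\tau^{-k}$.

In view of Lemma 3 and (7), it remains to treat $W=\mathbb R^U$ with $k\ge2$. Take a $\rho$-far run in $W$ with $\rho=K\tau^{-k}$; the constants below do not depend on $K$. Consider its shortest initial segment with span $W$. This segment consists of a run $\mathcal I'$ with span $W'\subsetneq W$, followed by one cell that starts at a time $t'$.

*Case 1: $W'$ has level at most $k-2$, or $W'$ is neutral, or $\mathcal I'$ is far in $W'$ in the sense of the induction hypothesis.* All sub-runs of the segment then gain at most $C\tau^{3-2k}$. By Lemma 2(a), the segment gains at most $(C-cK^2)\tau^{3-2k}$, which is nonpositive for large $K$.

*Case 2: otherwise.* Now $W'=\mathbb R^{U\setminus\{j\}}$ for some $j$, row $j$ is active on $[t',t'+\tau)$, and $\|z(t')\|_{W'}\le C\tau^{1-k}$. Hence $|y_j(t')|\ge\rho/2$ for large $K$. Extend the segment to the first cell boundary at or after $t'+1$, provided that the run is long enough, and let $N:=\int_{t'}^{t'+1}\|\xi\|$.

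On $[t',t'+1]$ each multiplier moves by at most $CN$. So either $N\ge c\rho$, or $y_j$ keeps its sign and $|y_j|\ge\rho/4$ throughout. In the latter situation, integrating (3) yields

$$\|\xi(t)\|\ge\tfrac14\|a_j\|\rho\tau-C\tau^{1-k}-CN,\qquad t\in[t'+\tau,\,t'+1].$$

Integrating this inequality, we find in both situations that $N\ge(cK-C)\tau^{1-k}$. By (5) and the Cauchy–Schwarz inequality, the extended segment gains at most $C\tau^{2-2k}+C-m_fN^2$. This is nonpositive for large $K$.

Remove initial segments in this way for as long as possible. What remains is a run of lower level, followed by less than one unit of time. Its gain is at most $C\tau^{2-2k}$, which proves the claim. ■

## IV. Worst-Case Amplification

In this section, we show that the powers of $\tau$ in Theorem 1 reflect the actual behavior of (2). The results hold for every admissible objective function, and the constants may now also depend on $g$. The condition $g\ne0$ means that the unconstrained minimizer of $f$ is infeasible.

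*Theorem 2:* Let Assumption 1 hold, let $E$ be indecomposable, and let $g\neq0$. Set $\alpha=(3d-1)/2$ if $r=1$, and $\alpha=d$ otherwise. For all sufficiently small $\tau$ and every initial condition, there is a signal with dwell time $\tau$ such that

$$\limsup_{t\to\infty}\|Ex(t)-q\|\ge c\,\tau^{-\alpha}.$$

*Proof:* We say that a state is *reached in $W$* from $z$ if it is a limit of endpoints of trajectories from $z$ that consist of finitely many pieces, each using a mode of $W$ for a time at least $\tau$. By continuous dependence on initial conditions, this relation is transitive.

In particular, we can *relax* in a mode $S$, that is, pass to the limit in Proposition 1. Relaxing in all modes of $W$ in turn acts on $P_Wy$ by an affine map with linear part $\prod_S(I-P_S)$. This product has norm less than one on $W$, because the $W_S$ span $W$. By repeating the cycle, from every state we reach in $W$ a state with $\xi=0$ and $\|P_Wy\|\le C$. We call this *draining* $W$.

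For $\alpha>0$, let $\mathcal A_\alpha(W)$ be the set of $v\in W$ with the following property. From every state, one can reach in $W$ a state with

$$\xi=0,\qquad P_Wy=\tau^{-\alpha}\big(v+o(1)\big)\quad\text{as }\tau\to0,\tag{8}$$

where $o(1)$ is uniform in the starting state. Relaxation shows that $\mathcal A_\alpha(W)$ is invariant under $I-P_S$ for each mode $S$ of $W$.

It suffices to find a nonzero $v\in\mathcal A_\alpha(W)$ for some $W$. Indeed, choose a mode $S$ of $W$ with $p:=-P_Sv\ne0$. By Lemma 4, from every state we reach one with

$$\langle p,Ex-q\rangle=\langle E_S^Tp,\xi\rangle\ge c\tau^{-\alpha}.$$

An actual trajectory attains half of this value, and the construction can be repeated forever.

We build $v$ level by level. Lemma 5 produces the exponent $1$ at the first level. Lemma 6 raises the exponent by $1$ per level, or by $3/2$ if two modes push in opposite directions.

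*The exponent $d$.* Fix a basis $B$. For $j\notin B$, let $\nu^j$ be a unit vector supported in $B\cup\{j\}$ with $E^T\nu^j=0$, and let $Z_j$ be its support. The sets $Z_j$ cover all rows and form a connected family under intersection. Otherwise the rows would split into two groups, each spanned by its own rows from $B$, contrary to indecomposability. Since $y_B\ne0$, we can order the rows outside $B$ as $j_1,\dots,j_d$ so that $Z_{j_1}$ meets the support of $y_B$ and every later $Z_{j_k}$ meets an earlier one.

Let $W^k:=\mathbb R^{B\cup\{j_1,\dots,j_k\}}$, which belongs to $\mathcal W$ because it is a sum of subspaces $W_S$ of bases $S$. The rows in $B$ are independent, so $\sum_{i\in Z_{j_1}}(y_B)_i\,a_i\ne0$. By Lemma 5, $\mathcal A_1(W^1)$ contains a nonzero multiple of $\nu^{j_1}$.

Suppose that $\mathcal A_k(W^k)$ contains a vector with a nonzero entry in $Z_{j_k}$. Its linear span $\mathcal V$ is invariant under $P_S$ for all modes of $W^k$. Take $j\in\{j_1,\dots,j_k\}$, $T:=B\cup\{j\}$, and distinct $i,i'\in Z_j$. The sets $T\setminus\{i\}$ and $T\setminus\{i'\}$ are bases, and $P_S=D_S$ for every basis $S$. Therefore

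$$e_ie_i^T=P_{T\setminus\{i'\}}\big(I-P_{T\setminus\{i\}}\big),\qquad \nu^j(\nu^j)^T=P_{T\setminus\{i\}}+e_ie_i^T-P_T,$$

and both operators leave $\mathcal V$ invariant. Thus, if $\mathcal V$ contains a vector with a nonzero entry in $Z_j$, it contains $e_i$ for every $i\in Z_j$. By connectedness, $e_i\in\mathcal V$ for all $i\in Z_{j_1}\cup\dots\cup Z_{j_k}$.

For $j=j_{k+1}$, write $a_j=E_B^Tp$ with $p\in\mathbb R^B$. The support of $p$ is $Z_j\cap B$, which meets this union. Hence $\langle p,v\rangle\ne0$ for some $v\in\mathcal A_k(W^k)$. Lemma 6(a), with $\nu=e_j$ and $S^+=B\cup\{j\}$, puts a nonzero multiple of $e_j$ in $\mathcal A_{k+1}(W^{k+1})$. By induction, $\mathcal A_d(W^d)$ contains a nonzero vector.

*The exponent $(3d-1)/2$ for $r=1$.* Write $E=\gamma a^T$, where $\gamma$ has no zero entries. Every nonempty $S$ is a mode, and $W_S$ is the line through $D_S\gamma$. This time let

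$$W^k:=\operatorname{span}\{e_1,\dots,e_k,\gamma\},\qquad 1\le k\le d=m-1.$$

The modes of $W^1$ switch rows $2,\dots,m$ together. These rows then act as the single row $\|D_{\{2,\dots,m\}}\gamma\|\,a^T$, whose multiplier is the component of $y$ along $D_{\{2,\dots,m\}}\gamma$. Lemma 5 applies to this two-row problem with $u=g\ne0$. It gives a nonzero vector in $\mathcal A_1(W^1)$.

For $k\ge2$, let $\nu$ be a unit vector in $W^k$ orthogonal to $W^{k-1}$. Then $\nu_k\ne0$, because $W^k=W^{k-1}+\mathbb Re_k$. Take the modes $S^+=\{k\}$ and $S^-=\{k+1,\dots,m\}$ of $W^k$. Their union is a mode of $W^{k-1}$, so

$$b:=E_{S^+}^T\nu=-E_{S^-}^T\nu\ne0.$$

Given a nonzero $v\in\mathcal A_{\alpha'}(W^{k-1})$, choose a mode $S$ of $W^{k-1}$ with $P_Sv\ne0$ and write $b=E_S^Tp$ with $p\in W_S$. Since $W_S$ is a line, $\langle p,v\rangle\ne0$. Lemma 6(b) gives a nonzero vector in $\mathcal A_{\alpha'+3/2}(W^k)$. At $k=d$ the exponent is $1+\frac32(d-1)$. ■

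*Corollary 1:* Let Assumption 1 hold, let $g\ne0$, and fix an initial condition. Let $\Gamma(\tau)$ be the supremum of $\|x(t)-x^\star\|$ over all $t\ge0$ and all signals with dwell time $\tau$. As $\tau\to0$, $\Gamma(\tau)$ is bounded above and below by constant multiples of

- $\tau^{-(3d-1)/2}$, if $r=1$;
- $\tau^{-d}$, if $E$ is in general position and $2d\le r$;
- $\tau^{-1}$, if $E$ is indecomposable and $d=1$.

*Proof:* Combine Theorems 1 and 2. ■

*Remark 1:* For any $E$ that satisfies Assumption 1, all trajectories of (2) are bounded under arbitrary switching if and only if $g$ is a linear combination of the rows that belong to every mode. These rows are exactly those outside all $Z_j$. If the condition holds, $(x^\star,y_B)$ is a common equilibrium, and the distance to it does not increase. If it fails, some $Z_j$ meets the support of $y_B$, and Lemmas 4 and 5 produce violations of order $1/\tau$ from every state. Concatenating these signals for a sequence $\tau\to0$, with unit pauses in between, makes $Ex(t)-q$ unbounded.

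## V. Erasing the Multipliers

Keeping the multiplier of a disconnected row is a natural warm start. The next result shows that discarding it removes the amplification.

*Theorem 3:* Let Assumption 1 hold. Modify (2) by setting $y_i$ to zero whenever row $i$ disconnects, and let $y_i(0)=0$ for $i\notin S(0)$. Then, for every switching signal and all $t\ge0$,

$$\|z(t)\|^2\le\|z(0)\|^2+C\|g\|^2,$$

where $C$ depends only on $E$, $m_f$ and $L_f$.

*Proof:* As before, let $\|g\|\le1$. We take $z$ right-continuous and use the intervals $\mathcal J=[k,k+1]$ as cells. Let $Q$ be the set of rows that are active throughout $\mathcal J$, and set

$$W_{\mathcal J}:=\mathcal R(D_QE)\oplus\mathbb R^{\{1,\dots,m\}\setminus Q}.$$

This subspace contains all increments of $y$ on $\mathcal J$, including the jumps. Let $\Lambda^2$ be $\int_{\mathcal J}\|\xi\|^2$ plus the sum of the squares of the values erased in $(k,k+1]$. By (4), $\Delta(\mathcal J)\le C-c\Lambda^2$.

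During one period of activity within $\mathcal J$, a multiplier moves by at most $C\Lambda$. For $i\notin Q$, each such period begins with $y_i=0$ or ends with an erasure. Hence $|y_i|\le C\Lambda$ on $\mathcal J$ for these rows. Integrating (3) gives

$$\xi(k+s)=\xi(k)-s\,E^TD_Q\,y(k)+O(1+\Lambda),\qquad 0\le s\le1.$$

By inequality (9) in the Appendix, $\|\xi(k)\|+\|E^TD_Qy(k)\|\le C(1+\Lambda)$. Together with the bound on the other multipliers, this yields $\|z(k)\|_{W_{\mathcal J}}\le C(1+\Lambda)$. Therefore

$$\Delta(\mathcal J)\le C-c\|z(k)\|_{W_{\mathcal J}}^2.$$

Lemma 2 now applies with a constant $\eta$. Its part (c) and induction on the dimension of the span bound the gain of every run by $C$. Part of a cell gains at most $1/m_f$. ■

## VI. An Example

Consider $f(x)=\sum_if_i(x_i)$ with scalar, smooth, strongly convex $f_i$ that do not share a minimizer. Impose one constraint $x_i=x_j$ for each edge of a connected graph. The modes are the connected spanning subgraphs, so (2) describes edge-based distributed optimization with link failures that never disconnect the network. Here $d$ is the number of independent cycles, $g\ne0$, and $E$ is indecomposable when the graph is 2-connected [16].

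On a ring, the worst-case error has order exactly $1/\tau$. On the complete graph with $n\ge3$ nodes, it has order at least $\tau^{-(n-1)(n-2)/2}$. On a tree there is no redundancy and no link may fail. Thus, in a 2-connected network, each additional link raises the lower bound by one power of $1/\tau$. By Theorem 3, none of this occurs if failed links forget their multipliers.

Two nodes joined by $m$ parallel links give a matrix of rank one, with exact exponents $1,\,5/2,\,4,\dots$ for $m=2,3,4,\dots$. The proofs suggest how to read the step $3/2$. A pair of opposite pulses on a multiplier of size $R$ loses energy of order $R^2\tau^3$. It can absorb energy of order $A^2$ from a lower level of amplitude $A$. The two balance at $R\approx A\tau^{-3/2}$.

## VII. Concluding Remarks

We have examined primal-dual dynamics for smooth strongly convex problems whose redundant constraints are only intermittently available. Every positive dwell time ensures boundedness. For indecomposable matrices and an infeasible unconstrained minimizer, the worst-case error grows with an exponent between $d$ and $(3d-1)/2$, and both values are attained. Erasing unused multipliers gives a bound that is uniform over all signals, although it need not give convergence while switching continues.

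The signals in Theorem 2 are adversarial and may be very long, so the theorem says nothing about typical random failures. We have also not determined the exact exponent outside the cases of Corollary 1, for instance for complete graphs on four or more nodes.

## Appendix

Equivalence of norms gives, for all vectors $u$ and $w$,

$$\int_0^1\|u+sw\|^2\,\mathrm ds\ge c\,(\|u\|+\|w\|)^2.\tag{9}$$

*Lemma 1:* There is $\tau_0\in(0,1/2]$ with the following property. Let $\tau\le\tau_0$, let mode $S$ be active on an interval $\mathcal J$ that starts at $s$ and has length in $[\tau,2\tau]$, and set $\beta:=\|\xi(s)\|+\tau\|g-E_S^Ty(s)\|$. Then

$$\max_{\mathcal J}\|\xi\|\le4\beta,\qquad\int_{\mathcal J}\|\xi\|^2\ge c\tau\beta^2,\qquad\beta\ge c\tau\big\|\big(\xi(s),\,P_Sy(s)-y_S\big)\big\|.$$

*Proof:* Let $F:=g-E_S^Ty(s)$ and $M:=\max_{\mathcal J}\|\xi\|$. By (3), $\|\dot\xi-F\|\le CM$ on $\mathcal J$, so

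$$\|\xi(s+t)-\xi(s)-tF\|\le C\tau M.$$

Thus $M\le2\beta+C\tau M$, and $M\le4\beta$ for small $\tau$. By (9), the $L^2$ norm of $\xi$ on $[s,s+\tau]$ is at least $\sqrt\tau\,(c-C\tau)\beta$. Finally, $F=E_S^T(y_S-P_Sy(s))$, and $E_S^T$ is injective on $W_S$. ■

The resulting factor $\tau^3$ is the short-time decay familiar from linear hypocoercive systems [17].

*Lemma 2:* Suppose that each cell $\mathcal J$ is assigned a subspace $W_{\mathcal J}$, from a fixed finite list, that contains all increments of $y$ on $\mathcal J$. Define spans using these subspaces. Suppose also that

$$\Delta(\mathcal J)\le C_0-\eta\|z(s)\|^2_{W_{\mathcal J}}$$

for each cell, where $s$ is its starting time and $0<\eta\le1$. For $G\ge1$, the following hold with constants that depend only on $C_0$ and the list.

(a) If a run starts at $s$ and has span $W$, and all its sub-runs gain at most $G$, then it gains at most $CG-c\eta\|z(s)\|_W^2$.

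(b) If all $\rho$-far runs in $W$ gain at most $G$, then every other run in $W$ ends with $\|z\|_W^2\le\rho^2+G+C_0$. In particular, every run in $W$ gains at most $\rho^2+G+C_0$.

(c) If all runs whose span is a proper subspace of $W$ gain at most $G$, then every run in $W$ gains at most $CG/\eta$.

*Proof:* (a) We use induction on $\dim W$. Split the run into $\mathcal I'$, $\mathcal J$ and $\mathcal I''$, where $\mathcal J$ is the first cell at which the span becomes $W$. The part $\mathcal I''$ gains at most $G$, so the claim is immediate if $\mathcal I'$ is empty.

Otherwise, let $W'$ be the span of $\mathcal I'$ and $t'$ its end. Put $X:=\|z(s)\|_{W'}^2$ and $Y:=\|z(t')\|_{W_{\mathcal J}}^2$. By induction, the run gains at most $CG-c\eta(X+Y)$. Since $\|z(t')\|_{W'}^2\le X+G$ and $W=W'+W_{\mathcal J}$, we have $\|z(t')\|_W^2\le C(X+Y+G)$. The component of $y$ orthogonal to $W'$ is constant on $\mathcal I'$, so $\|z(s)\|_W^2\le X+\|z(t')\|_W^2$. Hence $X+Y\ge c\|z(s)\|_W^2-G$, which proves (a).

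(b) Take the last cell that starts with $\|z\|_W<\rho$. It ends with $\|z\|_W^2\le\rho^2+C_0$, and the rest of the run is $\rho$-far.

(c) From a $\rho$-far run in $W$, repeatedly remove the shortest initial segment with span $W$. The sub-runs of such a segment gain at most $G+C_0$. By (a), the segment gains at most $CG-c\eta\rho^2$, which is nonpositive if $\rho^2$ is a large multiple of $G/\eta$. The final remainder has a smaller span and gains at most $G$. Now apply (b). ■

*Lemma 3:* Let $\|g\|\le1$ and $\tau\le\tau_0$, and let $W\in\mathcal W$ have level one. There is a constant $K$ such that $(K/\tau)$-far runs in $W$ gain at most $C/\tau$.

*Proof:* Fix a smooth function $\chi:\mathbb R^m\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. For $\ell>0$, define

$$\Psi(y):=\sum_{S\text{ mode of }W}\chi(P_Sy/\ell)\,\langle y_S,y\rangle,\qquad V:=\tfrac12\|z\|^2-\Psi(y).$$

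Since $\langle y_S,y\rangle=\langle y_S,P_Sy\rangle$, we have $|\Psi|\le C\ell$ and $\|\nabla\Psi\|\le C$, with $C$ independent of $\ell$. In mode $S$, (4) and $g=E_S^Ty_S$ give

$$\dot V\le-m_f\|\xi\|^2+\langle y_S-\nabla\Psi(y),\,E_S\xi\rangle.\tag{10}$$

By Lemma 1, the change of $V$ over a cell is at most $\tau(C\beta-c\beta^2)$. This is nonpositive if $\beta\ge\beta_0$, for a constant $\beta_0$ independent of $\ell$.

On a cell with $\beta<\beta_0$, Lemma 1 gives $\|\xi\|\le C$ and $\|P_Sy\|\le C_1/\tau$ throughout, for some constant $C_1$. Set $\ell:=2C_1/\tau$. Any other mode $S'$ of $W$ satisfies $W_S+W_{S'}=W$, so

$$\|P_Wy\|\le C\big(\|P_Sy\|+\|P_{S'}y\|\big).$$

If the cell starts with $\|z\|_W\ge K/\tau$ and $K$ is large, it follows that $\|P_{S'}y\|>2\ell$ throughout the cell. Then $\nabla\Psi(y)=y_S$, and $\dot V\le0$ by (10).

Thus $V$ does not increase over any cell of a far run, and the run gains at most $4\sup|\Psi|\le C/\tau$. ■

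The remaining lemmas use the terminology of the proof of Theorem 2, and $\tau$ is sufficiently small.

*Lemma 4:* Let $v\in\mathcal A_\alpha(W)$, let $S$ be a mode of $W$, and let $p\in W_S$ satisfy $\langle p,v\rangle<0$. From every state one can reach in $W$ a state with

$$\langle E_S^Tp,\xi\rangle\ge c\tau^{-\alpha},\qquad\|z\|_W\le C\tau^{-\alpha}.$$

*Proof:* Reach a state (8) and apply mode $S$. By Proposition 1, $\|z(t)\|_W\le C\tau^{-\alpha}$, $\|\xi(t)\|\le C\tau^{-\alpha}\mathrm e^{-ct}$, and

$$\int_0^\infty\langle E_S^Tp,\xi\rangle\,\mathrm dt=\langle p,\,y_S-y(0)\rangle=\tau^{-\alpha}\big(|\langle p,v\rangle|+o(1)\big).$$

For a large constant $t_1$, the interval $[\tau,t_1]$ carries at least half of this integral. Stop at the time in this interval where the integrand is largest. ■

*Lemma 5:* Let $T$ be a mode with $r+1$ rows. Let $\nu\in\mathbb R^T$ be a unit vector with $E^T\nu=0$ and support $Z$, and let $\bar y\in\mathbb R^T$ satisfy $E^T\bar y=g$. If $u:=\sum_{i\in Z}\bar y_ia_i\ne0$, then $\epsilon\nu\in\mathcal A_1(\mathbb R^T)$ for some $\epsilon>0$.

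*Proof:* Drain $\mathbb R^T$ and relax in mode $T$. This gives a state

$$\xi=0,\qquad D_Ty=\bar y+R\nu\tag{11}$$

with $|R|\le C$. We show that from any state (11) with $|R|\le\epsilon/\tau$ we can reach another one in which $R$ has increased by an amount between $\tau$ and $C\tau$. Repeating this until $R$ exceeds $\epsilon/\tau$ proves the lemma. Below, $\theta$ and $\epsilon\le\theta$ are small constants, chosen in this order.

First, drop the rows of $Z$ from $T$ one at a time, in cyclic order, each for a time $\tau$. Perform a whole number of rounds, with total duration $\theta'\in[\theta,2\theta]$. Let $i=i(t)$ be the dropped row and $\Theta(t):=\int_0^t\nu_ia_i\,\mathrm ds$. Since $\sum_{i\in Z}\nu_ia_i=0$, we have $\Theta=O(\tau)$ and $\Theta(\theta')=0$. By (3),

$$\dot\xi=\bar y_ia_i+R\dot\Theta+O(M),\qquad \tfrac{\mathrm d}{\mathrm dt}\langle\nu,y\rangle=-\langle\dot\Theta,\xi\rangle,$$

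where $M:=\max_{[0,\theta']}\|\xi\|$. Thus $M\le C\theta+C\epsilon+C\theta M$, so $M\le C\theta$ and

$$\xi(\theta')=\theta'u/|Z|+O(\theta^2).$$

Integrating by parts, the change of $\langle\nu,y\rangle$ equals

$$\int_0^{\theta'}\langle\Theta,\dot\xi\rangle\,\mathrm dt=R\int_0^{\theta'}\langle\Theta,\dot\Theta\rangle\,\mathrm dt+O(\tau).$$

The last integral vanishes, so this change is at most $C_1\tau$ in absolute value, for some constant $C_1$.

Second, the numbers $\nu_i\langle a_i,u\rangle$, $i\in Z$, sum to zero. They are not all zero, because $u$ is a nonzero combination of these rows. Choose $i$ for which this number is negative. For small $\theta$, there is then a constant $\kappa\in(0,1]$ with $-\nu_i\langle a_i,\xi(\theta')\rangle\ge2\kappa$. Drop row $i$ for a time $(C_1+1)\tau/\kappa$. During this time $\|\dot\xi\|\le C(1+|R|)$, so $\xi$ changes by $O(\tau+\epsilon)$. For small $\epsilon$,

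$$\tfrac{\mathrm d}{\mathrm dt}\langle\nu,y\rangle=-\nu_i\langle a_i,\xi\rangle\in[\kappa,C]$$

throughout. The net increase of $\langle\nu,y\rangle$ over both steps therefore lies between $\tau$ and $C\tau$.

Finally, relax in mode $T$. This restores the form (11) and preserves $\langle\nu,y\rangle$, because $\nu\perp W_T$. ■

*Lemma 6:* Let $W',W\in\mathcal W$ satisfy $W=W'\oplus\mathbb R\nu$ for a unit vector $\nu\perp W'$. Let $S^+$ be a mode of $W$ and $b:=E_{S^+}^T\nu$. Suppose that $b=E_S^Tp$ for a mode $S$ of $W'$ and some $p\in W_S$, and that $\langle p,v\rangle\ne0$ for some $v\in\mathcal A_\alpha(W')$.

(a) A nonzero multiple of $\nu$ belongs to $\mathcal A_{\alpha+1}(W)$.

(b) If some mode $S^-$ of $W$ satisfies $E_{S^-}^T\nu=-b$, then a nonzero multiple of $\nu$ belongs to $\mathcal A_{\alpha+3/2}(W)$.

*Proof:* Changing the signs of $\nu$, $b$ and $p$ if necessary, assume $\langle p,v\rangle<0$. Put $A:=\tau^{-\alpha}$ and $R:=\langle\nu,y\rangle$. Drain $W$, so that $|R|\le C$, and then repeat the following two steps.

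First, use Lemma 4 in $W'$, which does not change $R$. This gives a state with $\langle b,\xi\rangle\ge cA$ and $\|z\|_{W'}\le CA$. Take this moment as time zero and let $R_0:=R(0)$.

Second, apply a pulse. In case (a), set $h:=\tau$ and use $S^+$ for a time $h$. In case (b), set $h:=\tau^{3/2}$, use $S^+$ for a time $\tau+h$, and then use $S^-$ for a time $\tau$. Both pulses respect the dwell time and last at most $3\tau$. The function $\Theta(t):=\int_0^tE_{S(s)}^T\nu\,\mathrm ds$ is $O(\tau)$ and ends at $hb$.

Let $M$ be the maximum of $\|\xi\|$ during the pulse. By (3),

$$\dot\xi=-R_0\dot\Theta+O(A+M),\qquad\dot R=\langle\dot\Theta,\xi\rangle.$$

Hence $M\le C(A+\tau|R_0|)$ and $\xi(t)=\xi(0)-R_0\Theta(t)+O(\tau A+\tau^2|R_0|)$. The pulse therefore changes $R$ by

$$h\langle b,\xi(0)\rangle-\tfrac12R_0h^2\|b\|^2+O\big(\tau^2A+\tau^3|R_0|\big).$$

In both cases $\tau^3\le h^2$ and $\tau^2=o(h)$. For a small constant $\epsilon>0$, this change lies between $chA$ and $ChA$ as long as $|R_0|\le\epsilon A/h$.

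Stop when $R$ first exceeds $\epsilon A/h$, and drain $W'$. The resulting state has $\xi=0$ and $P_Wy=(A/h)(\epsilon\nu+o(1))$, as required. ■
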